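\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cd}{\mathfrak{c}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\stl}{\mathfrak{s}_{\mathrm{lab}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\step}[1]{\par\smallskip\noindent$(C_{#1})$ }

\title{How Many Labels Does Out-of-Distribution Detection Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

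\begin{document}
\maketitle

\begin{abstract}
An out-of-distribution (OOD) detector trained without labels can be blind to novel classes that lie next to the training data. We determine when labels can remove this blindness, and how many are needed, in the worst case over data distributions. The results cover every learnable family of labeling functions with finitely many labels.
I) We prove a zero-one law. Either no finite budget of data and labels guarantees an AUROC above chance, or $O(1/\eps)$ unlabeled examples and $O(\log(1/\eps))$ labels give a detector that rejects \emph{every} OOD input and at most an $\eps$ fraction of in-distribution data. A combinatorial dimension decides which case holds. This characterizes learnability in Valiant's original model over arbitrary domains, an open problem of Hanneke, Mehrotra, Velegkas and Zampetakis.
II) We show that there are exactly four regimes, according to whether detection needs no labels, needs labels of training inputs, needs labels of synthesized inputs, or is impossible.
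III) For halfspaces in $\R^d$ we give a polynomial-time detector with $\tilde O(d)/\eps$ examples and $\tilde O(d)\log(1/\eps)$ labels. Both counts are optimal up to powers of $\log d$.
\end{abstract}

\section{Introduction}

A classifier cannot be right about an input whose class was missing from its training set. OOD detection is meant to catch such inputs before a system acts on them. Since annotation is expensive, many detectors are trained on unlabeled in-distribution (ID) data alone.

\citet{yang} showed that this practice is unsafe. A representation that is compressed toward an objective independent of the labels keeps no information about them. They call this \emph{label blindness}, and they observe it when the OOD classes are adjacent to the ID classes. They suggest that a small amount of labeled data might remove the problem, and leave open how much is enough.

An answer has to cover all algorithms, since a failure of one training objective might be repaired by another. It should also cover all OOD distributions, since the designer does not know how close the novel class will be. We therefore ask: \emph{given a family of possible labeling functions, which labels, and how many, are needed to detect OOD inputs wherever they lie?} Our contributions are the following.

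\begin{itemize}
\item \textbf{The Certification Theorem.} Let $Q(n)$ be the number of labels needed to prove that $n$ given ID inputs are ID. We show that $Q(n)$ is either $O(\log n)$ or $\Omega(n)$. In the first case, logarithmically many labels give a detector that never accepts an OOD input. In the second case every algorithm is blind (Theorem~\ref{main}).
\item \textbf{The four label regimes.} We characterize when unlabeled training suffices, when ordinary supervision suffices, and when inputs must be synthesized for labeling. Whenever labels are both necessary and useful, the right number is $\Theta(\log(1/\eps))$ (Theorem~\ref{regimes}).
\item \textbf{An efficient detector for linear boundaries.} For halfspaces we obtain nearly optimal dependence on the dimension in polynomial time, with no margin assumption (Theorem~\ref{half}).
\end{itemize}

\section{Preliminaries}

\subsection{Unlabeled, Supervised and Probing OOD Detection}

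Let $\X$ be an input space, $\Y$ a set of $K<\infty$ labels, and $\Y_{in}$ a nonempty proper subset of $\Y$. Labels come from an unknown function $f$ in a known family $\F\subseteq\Y^{\X}$. The ID region is $I_f=f^{-1}(\Y_{in})$. An \emph{instance} consists of $f\in\F$, a distribution $P$ on $I_f$, and a distribution $P_{out}$ on $\X\setminus I_f$.

Let $v$ be the VC dimension of the graphs $\{(x,f(x)):x\in\X\}$, $f\in\F$. Let $v^*$ be the VC dimension of the dual sets $\{f\in\F:f(x)=y\}$, $(x,y)\in\X\times\Y$. We replace either number by $1$ if it is $0$. \textbf{We assume $v<\infty$} unless stated otherwise. This says exactly that ordinary classification with $\F$ is PAC learnable \citep{bchl}, and it implies $v^*<2^{v+1}$ \citep{assouad}.

An algorithm with budget $(m,q)$ receives $m$ independent unlabeled draws from $P$. It then asks, adaptively, for the value of $f$ at up to $q$ inputs. It is \emph{unlabeled} if $q=0$ and \emph{supervised} if it asks only about its training inputs. A \emph{probing} algorithm may ask about any input. The output is a score $s:\X\to\R$, and its AUROC is
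\[
\Pr[s(x)>s(x')]+\tfrac12\Pr[s(x)=s(x')],\qquad x\sim P,\quad x'\sim P_{out},
\]
where the probability includes the randomness of training.

\begin{definition}[Blindness and soundness]
An algorithm is \emph{blind} if the infimum of its AUROC over all instances is at most $1/2$. An \emph{$(\eps,\delta)$-detector} outputs an acceptance set $A$ such that, for all $f$ and $P$, with probability at least $1-\delta$ we have $A\subseteq I_f$ and $P(A)\ge1-\eps$. It is \emph{sound} if $A\subseteq I_f$ on every run.
\end{definition}

Using the indicator of $A$ as a score, an $(\eps,\delta)$-detector has AUROC at least $1-\eps-\delta$. A sound detector accepts no OOD input, however close to the training data it is.

All statements hold as written, on any $\X$, for discrete distributions and discrete random seeds. For other distributions and seeds we make the usual measurability assumptions of VC theory. Algorithms are defined, and respect their budget, on every sample and every sequence of answers.

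\subsection{Certification}

A list of answers \emph{certifies} $x$ if $x\in I_g$ for every $g\in\F$ consistent with those answers. A \emph{query tree} is a deterministic adaptive strategy for requesting labels. Its depth is the largest number of requests it makes.

\begin{definition}[Certification cost and dimension]
Let $Q(n)$ be the least $b$ with the following property. For every $S\subseteq\X$ with $|S|\le n$ there is a query tree of depth at most $b$ whose answers certify all of $S$ whenever they come from an $f\in\F$ with $S\subseteq I_f$. The \emph{certification dimension} is
\[
\cd=\min\{n:\ n\ge16\,v^*\max(1,Q(n))\},
\]
with $\cd=\infty$ if there is no such $n$.
\end{definition}

For two labels these trees are the adaptive-query compression schemes of \citet{hmvz}. Labeling all of $S$ shows that $Q(n)\le n$. The tree may depend on the whole of $S$, and the definition involves no distribution and no test input.

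\begin{definition}[Stars]
A \emph{star} of size $N$ consists of inputs $x_1,\dots,x_N$ and functions $f_1,\dots,f_N\in\F$ with $x_j\in I_{f_i}$ exactly when $j\ne i$. It is a \emph{labeled star} if there are also labels $y_j$ with $f_i(x_j)=y_j$ for all $i\ne j$. Let $\st$ and $\stl\le\st$ be the suprema of the sizes of stars and of labeled stars.
\end{definition}

\section{Guaranteed OOD Detection Success and Failure}

This section states the general results. Their proofs are in Appendix~\ref{app:main}.

\subsection{The Certification Theorem}

\begin{theorem}[Certification Theorem]\label{main}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some probing algorithm with a finite budget is not blind.
\item[(b)] $Q(n)=O(\log n)$.
\item[(c)] $\cd<\infty$.
\item[(d)] For all $\eps,\delta\in(0,1/2)$ there is a sound $(\eps,\delta)$-detector with
\[
m=O\Big(\frac1\eps\log\frac1\delta\Big)\ \text{examples}\qquad\text{and}\qquad q=O\Big(\log\frac1{\eps\delta}\Big)\ \text{labels}.
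\]
\end{enumerate}
The constants in (d) are polynomial in $\cd$, $v$ and $\log K$. Conversely, if budget $(m,q)$ guarantees AUROC $1/2+\gamma$, then $Q(n)\le\poly(m,q,v,\log K,1/\gamma)\log n$ for $n\ge2$.
\end{theorem}

If $\cd=\infty$, then $Q(n)>n/(16v^*)$ for all $n\ge16v^*$. Thus no growth rate strictly between logarithmic and linear is possible.

The main step is from (c) to (d). The difficulty is that a short certificate can overfit, because a single synthesized input may encode the entire sample. For example, let $\X$ consist of the finite subsets of $\mathbb N$, with two labels and ID regions $\{x:a\notin x\}$ for $a\in\mathbb N$. One query, at the union of the sample, certifies the sample. Yet this family has $v=\infty$ and admits no detector. We show that when $v<\infty$, pooling independent certificates prevents overfitting.

\begin{lemma}[Pooled certificates generalize]\label{pool}
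Let $n=\cd<\infty$. Draw $M=\poly(n,v,\log K)$ independent batches of $n$ examples, run a certifying tree of depth at most $Q(n)$ on each, and let $A$ be the set of all inputs certified by the pooled answers. Then $A\subseteq I_f$ and $\E P(A)\ge1/4$.
\end{lemma}

The proof does not bound the complexity of $A$. An input $x$ stays uncertified because some rival function calls it OOD and agrees with all answers. Pooling forces this rival to agree with $f$ on almost all possible batches, so it can be chosen as a function of $x$, before any batch is drawn. Now a certificate must refute the rivals of its own batch while refuting almost no others. One of its queries then singles out many rivals, all belonging to the batch. Finite dual VC dimension makes this too unlikely.

With two labels, the existence of $(\eps,\delta)$-detectors for all $\eps,\delta$ is learnability in the original model of \citet{valiant}, as extended to general domains by \citet{hmvz}.

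\begin{corollary}[Valiant's model]\label{val}
A concept class over an arbitrary domain is learnable in Valiant's model if and only if it has finite VC dimension and $Q(n)=o(n)$.
\end{corollary}

\subsection{The Four Label Regimes}

Let $\mathrm{AUC}^*(q)$ be the supremum of the worst-case AUROC over all probing algorithms with $q$ labels and any finite number of examples.

\begin{theorem}[Label regimes]\label{regimes}
Every family $\F$ belongs to exactly one row of the following table. Each entry gives the number of labels needed by an $(\eps,1/3)$-detector of that type as $\eps\to0$, or states that all algorithms of that type are blind.
\begin{center}\upshape
\begin{tabular}{llcccc}
\toprule
&Condition&Unlabeled&Supervised&Probing&$\mathrm{AUC}^*(q)$\\
\midrule
I&$\st<\infty$&$0$&$0$&$0$&$1$\\
II&$\st=\infty$, $\stl<\infty$&blind&$\Theta(\log\frac1\eps)$&$\Theta(\log\frac1\eps)$&$1-2^{-\Theta(q)}$\\
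III&$\stl=\infty$, $\cd<\infty$&blind&blind&$\Theta(\log\frac1\eps)$&$1-2^{-\Theta(q)}$\\
IV&$\cd=\infty$&blind&blind&blind&$1/2$\\
\bottomrule
\end{tabular}
\end{center}
All upper bounds on labels are attained by sound detectors with $O(1/\eps)$ examples.
\end{theorem}

\subsection{Distinctions from the State-of-the-Art}

The theorem of \citet{yang} gives a sufficient condition for the failure of representations learned through an information bottleneck. Theorem~\ref{regimes} gives necessary and sufficient conditions for all algorithms, in a worst-case model. \citet{fang} and \citet{garov} study OOD learnability from ID samples, without probes.

The closest work is \citet{hmvz}. They characterize Valiant's model on finite domains by adaptive-query compression, with bounds that depend on the logarithm of the domain size. For arbitrary domains they give necessary conditions and sufficient conditions, show that these are not tight, and ask for a characterization (their Open Problem~1). Corollary~\ref{val} answers this question. Theorem~\ref{main} shows in addition that any fixed advantage over chance already implies learnability.

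The characterization of one-sided learning without queries, which is the boundary of Regime~I, is classical \citep{natarajan,shvaytser,kivinen}. Regime~II is a direct extension of it. The main new content of the table is the boundary between III and IV, and the absence of any intermediate behavior.

\subsection{Theoretical Implications}

Labels can be ignored exactly in Regime~I. Outside it, no amount of unlabeled data raises the worst-case AUROC with $q$ labels above $1-\frac12K^{-q}$. In Regimes~II and~III this exponential rate is attainable, up to the constant in the exponent.

The choice of inputs to label also matters. In Regime~III a fully labeled training set of any size gives no guarantee, while logarithmically many labels on synthesized inputs exclude every OOD input.

\section{Testing Model Families for Label Blindness}

\subsection{Every Regime Occurs}

\begin{proposition}\label{ex}
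\begin{enumerate}
\item Two-label families whose ID regions are axis-parallel boxes in $\R^d$ are in Regime~I.
\item Three ordered classes on $\R$, with an OOD middle class occupying an unknown interval $[a,b]$, are in Regime~II.
\item Linear heads $f(x)=\arg\max_y(\langle w_y,x\rangle+b_y)$ on $\R^d$, $d\ge2$, with ties broken by a fixed order, are in Regime~III.
\item The two-label families of all closed balls, and of all closed ellipsoids, in $\R^d$, $d\ge2$, are in Regime~IV.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ex}. The second example is a simple model of an adjacent class, such as a missing intermediate grade of a disease. Without labels the gap is invisible. With labels it is found by binary search.

\subsection{An Efficient Detector for Linear Boundaries}

The general algorithm makes no promise about running time. We can say more when the ID region is a halfspace in a fixed feature space.

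\begin{theorem}[Halfspaces]\label{half}
Consider two labels, with all closed halfspaces of $\R^d$, $d\ge2$, as ID regions. Let $\eps\le1/4$ and $\delta<1/2$. There is a sound $(\eps,\delta)$-detector with
\[
m=O\Big(\frac{d\log d}{\eps}\log\frac1\delta\Big),\qquad q=O\Big(d\log^3d\,\log\frac1{\eps\delta}\Big).
\]
These counts hold for arbitrary real inputs. On rational inputs, training and evaluation take time polynomial in $d$, $1/\eps$, $\log(1/\delta)$ and the input bit length. Conversely, every $(\eps,1/3)$-detector has
\[
m\ge\frac{d-1}{8\eps}\qquad\text{and}\qquad q\ge\lfloor d/2\rfloor\log_2\frac1\eps-1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:half}. At constant $\delta$, \citet{hmvz} use $O(d^2\log d\log(1/\eps)/\eps)$ examples and $O(d^3\log^3d\log(1/\eps))$ labels, and prove $\max(m,q)=\Omega(d)$. They ask for a polynomial-time algorithm and for the optimal counts (their Open Problems~3 and~4). Theorem~\ref{half} answers the first question, and answers the second up to powers of $\log d$.

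\section{Related Work}

\paragraph{Out-of-Distribution Detection.}
\citet{du} analyze the benefit of ID labels for spectral representations. \citet{garov} obtain an impossibility result from complements of single points, which form a star. Outlier synthesis methods such as that of \citet{tao} create inputs near the ID boundary, but do not send them to a labeler.

\paragraph{One-Sided and Active Learning.}
\citet{bmmz} characterize proper learning from positive examples without queries. Predicting only where all consistent functions agree is standard in selective classification \citep{elyaniv}. Leave-one-out inference, and repeated learning on the region not yet inferred, come from \citet{klmz}. \citet{ezra} and \citet{hklm} infer the halfspace labels of a given finite set from few queries. The latter use a number nearly linear in $d$. Theorem~\ref{half} also requires a certificate that covers unseen inputs after only $\tilde O(d)$ examples.

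\paragraph{Primal and Dual VC Arguments.}
Lemma~\ref{pool} uses the VC dimension and its dual together. It is related in spirit to the compression theorem of \citet{my} and to the uniformity of honest definitions proved by \citet{cs}.

\section{Discussion}

\subsection{Impact on Future Research}

To decide whether a family supports safe detection, it suffices to study how finite sets can be certified. No separate generalization argument is needed. Our general bounds are polynomial but not tight, and they involve $v^*$, which can be exponential in $v$. We do not resolve the request of \citet{hmvz} for a characterization tight up to logarithms on Boolean domains.

\subsection{Impact on Real World Problems}

The model assumes correct labels from a function in $\F$. Probing assumes that synthesized inputs can be labeled, which is more plausible for a simulator or an assay than for a human viewing images. Blindness is also a worst-case notion. A family in Regime~IV may perform well under a margin assumption, or on the random class splits of the Adjacent OOD benchmark of \citet{yang}. Such success must then rest on a property of the data distributions.

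\section{Conclusion}

For a learnable family of labeling functions, OOD detection needs no labels, needs $\Theta(\log(1/\eps))$ labels, or cannot be guaranteed to beat chance. Two star numbers and the certification dimension determine which case holds and which inputs must be labeled.

\appendix

\section{Theorems of Previous Work}

$(P_1)$ \emph{Sauer--Shelah lemma.} A set system of VC dimension at most $v$ has at most $(N+1)^v$ traces on $N$ elements. In particular, $\F$ has at most $(KN+1)^v$ restrictions to any $N$ inputs.

\medskip\noindent
$(P_2)$ \emph{Net theorem} \citep{behw}. Suppose a set system has at most $\Pi$ traces on any $2M$ elements, where $M\ge8/\eta$. Then $M$ independent draws from any distribution hit every set of probability greater than $\eta$, except with probability at most $2\Pi\,2^{-\eta M/2}$.

\section{Main Theorems and Proofs}\label{app:main}

A query tree \emph{separates} $f$ and $g$ if they give different answer sequences on it. Equivalently, $g$ differs from $f$ at some input on the path that $f$ follows.

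A \emph{weak certifier} is an algorithm whose output satisfies $A\subseteq I_f$ on every run and $\E P(A)\ge1/4$, for all $f$ and $P$.

A \emph{$(k,b)$-inference rule} assigns a tree $t_T$ of depth at most $b$ to each $k$-element set $T\subseteq\X$, with the following property. For every $f\in\F$ and every $(k+1)$-element set $U\subseteq I_f$, some $x\in U$ is certified by the answers of $f$ on $t_{U\setminus\{x\}}$.

\subsection{Sampling Query Trees}

\begin{lemma}\label{net}
Let $\mu$ be a distribution on trees of depth at most $b$, and let $0<\eta<1$. Draw
\[
M=O\Big(\frac v\eta\Big((b+1)\log K+\log\frac{2v}\eta\Big)\Big)
\]
independent trees from $\mu$, with a large enough absolute constant. With probability at least $1/2$, every pair $f,g\in\F$ that none of them separates is separated by a fresh tree with probability at most $\eta$.
\end{lemma}

\begin{proof}
Any $2M$ trees mention at most $2MK^b$ inputs. By $(P_1)$, the sets $\{t:t\text{ separates }f,g\}$ have at most $(2MK^{b+1}+1)^{2v}$ traces on these trees. Apply $(P_2)$.
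\end{proof}

\subsection{Pooled Certificates Generalize (Lemma~\ref{pool})}

\paragraph{Summary.} We show that at most half of the ID mass has a rival that is rarely refuted. Pooling refutes all other rivals.

\smallskip\noindent Hypothesis: $n\ge16v^*b$, where $b=\max(1,Q(n))$.

\noindent Thesis: the pooled algorithm is a weak certifier.

\begin{proof}
Since $f$ is consistent with its own answers, $A\subseteq I_f$. Fix $f$ and a discrete $P$. For a batch $T$, let $t_T$ be the certifying tree chosen for its set of entries. Put $\eta=1/(6n^2)$ and
\[
X_0=\Big\{x:\ \text{some }g\in\F\text{ has }x\notin I_g\text{ and }\Pr_{T\sim P^n}[t_T\text{ separates }f,g]\le\eta\Big\}.
\]
For each $x\in X_0$ fix such a function $g_x$. Suppose, for a contradiction, that $P(X_0)>1/2$.

Draw $x_1,\dots,x_N$ independently from $P$, with $N=n^2$. Independently choose a uniform $n$-element set $J\subseteq[N]$, and let $T=(x_i)_{i\in J}$. For $z\in\X$ define
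\[
Z_z=\{i\in[N]:\ x_i\in X_0,\ g_{x_i}(z)\ne f(z)\}.
\]
Let $\mathcal E$ be the event that some $z$ has $Z_z\subseteq J$ and $|Z_z|\ge4v^*$.

\step1 \emph{$\Pr[\mathcal E]\ge1/6$.}
The expected number of $i\in J$ with $x_i\notin X_0$ is less than $n/2$. By Markov's inequality, with probability at least $1/3$, at least $n/4$ indices $i\in J$ have $x_i\in X_0$.

Given $J$, each $x_i$ with $i\notin J$ is independent of $T$. So, except with probability $N\eta=1/6$, there is no $i\notin J$ with $x_i\in X_0$ for which $t_T$ separates $f$ and $g_{x_i}$.

Suppose both events hold. The second gives $Z_z\subseteq J$ for every $z$ on the path of $f$ in $t_T$. This path certifies all of $T$. Hence every $i\in J$ with $x_i\in X_0$ belongs to $Z_z$ for some $z$ on the path. The path has at most $b$ inputs, so one of these sets has size at least $n/(4b)\ge4v^*$.

\step2 \emph{$\Pr[\mathcal E]\le1/16$.}
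Condition on $x_1,\dots,x_N$. The sets $Z_z$ do not depend on $J$. They are traces of complements of dual sets, so by $(P_1)$ there are at most $(N+1)^{v^*}\le n^{3v^*}$ of them. A fixed set of size $r$ lies in $J$ with probability at most $(n/N)^r=n^{-r}$. Therefore $\Pr[\mathcal E]\le n^{3v^*-4v^*}\le1/16$.

\step3 \emph{Conclusion.}
The two bounds conflict, so $P(X_0)\le1/2$. Take $M$ from Lemma~\ref{net}, applied to the distribution of $t_T$. With probability at least $1/2$, every $g$ consistent with the pooled answers is separated from $f$ by a fresh tree with probability at most $\eta$. On this event every uncertified input lies in $X_0$, so $P(A)\ge1/2$. Hence $\E P(A)\ge1/4$.
\end{proof}

For general $P$, no measurable choice of $g_x$ is needed. The quantity $\E P(A)$ is the probability of an event about $Mn+1$ draws. Apply the bound to the empirical distribution of an independent sample from $P$, take expectations, and let the size of that sample tend to infinity.

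\subsection{Amplifying a Weak Certifier}

\begin{lemma}\label{boost}
A weak certifier with budget $(m_0,q_0)$, $m_0\ge1$, gives a sound $(\eps,\delta)$-detector with $O(m_0\eps^{-1}\log(1/\delta))$ examples and $O(q_0\log(1/(\eps\delta)))$ labels. If the certifier is unlabeled or supervised, so is the detector.
\end{lemma}

\begin{proof}
Start with $A=\emptyset$. In each round, draw examples until $m_0$ of them fall outside $A$. Run the certifier on these, and add its output to $A$. Always $A\subseteq I_f$. Let $\rho_t=1-P(A)$ after round $t$. The retained examples are independent draws from $P$ conditioned on $\X\setminus A$. So, given the past, $\rho_{t+1}$ has mean at most $\frac34\rho_t$.

\step1 \emph{Rounds.} By Markov's inequality, after $R=\lceil\log_{4/3}(2/(\eps\delta))\rceil$ rounds the uncovered mass exceeds $\eps$ with probability at most $\delta/2$.

\step2 \emph{Examples.} Each round achieves $\rho_{t+1}\le\frac78\rho_t$ with conditional probability at least $1/7$. So for each $j\ge0$, at most $7$ rounds begin in the range $(\eps(8/7)^j,\eps(8/7)^{j+1}]$ in expectation. Each uses at most $m_0(7/8)^j/\eps$ draws in expectation. Sum over $j$ and allow for one unfinished round. From any moment, the expected number of further draws until the uncovered mass is at most $\eps$ is then at most $57m_0/\eps$.

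Each block of $\lceil114m_0/\eps\rceil$ draws therefore finishes the task with conditional probability at least $1/2$. Stop after $R$ rounds or $\lceil\log_2(2/\delta)\rceil$ blocks, whichever comes first.
\end{proof}

\subsection{An Advantage over Chance Gives an Inference Rule}

\begin{lemma}\label{adv}
If budget $(m,q)$ guarantees AUROC at least $1/2+\gamma$, then there is a $(k,b)$-inference rule with $k=\lceil3(m+1)/\gamma\rceil$ and $b=\poly(m,q,v,\log K,1/\gamma)$.
\end{lemma}

\paragraph{Summary.} Some held-out ID input is ranked too well to be OOD. Finitely many labels force all consistent functions to rank it almost as well.

\begin{proof}
For a $k$-element set $T$, run the algorithm on examples drawn uniformly from $T$, with labels from $g$. Let $s$ be the score, and let $x_0$ be one more uniform draw from $T$. Define
\[
a(T,g,x)=\Pr[s(x)>s(x_0)]+\tfrac12\Pr[s(x)=s(x_0)].
\]

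\step1 If $T\subseteq I_g$ and $x\notin I_g$, then $a(T,g,x)\le1/2-\gamma$. This is the AUROC guarantee with $P_{out}$ concentrated at $x$.

\step2 If $U\subseteq I_f$ has $k+1$ elements, then some $x\in U$ has $a(U\setminus\{x\},f,x)\ge1/2-\gamma/3$.

To see this, draw the training examples, $x_0$ and $x$ independently and uniformly from $U$. By symmetry, $x$ outranks $x_0$ with probability $1/2$, counting ties as one half. Given $x$, the other $m+1$ draws all avoid $x$ except with probability at most $(m+1)/(k+1)\le\gamma/3$. Conditioned on avoiding $x$, they are independent and uniform on $U\setminus\{x\}$. Averaging over $x$ proves the claim.

\step3 For fixed $T$, the examples and the random seed determine a tree of depth at most $q$. Apply Lemma~\ref{net} to this random tree with $\eta=\gamma/3$, and fix $M$ trees that satisfy its conclusion. Let $t_T$ label all of $T$ and then run these trees. Its depth is at most $k+Mq$.

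Take $x$ from $(C_2)$ and put $T=U\setminus\{x\}$. Let $g$ be consistent with the answers of $f$ on $t_T$. Then $T\subseteq I_g$, and the algorithm returns the same score for $f$ and $g$ with probability at least $1-\gamma/3$. So $a(T,g,x)\ge1/2-2\gamma/3$. By $(C_1)$, $x\in I_g$. Thus $x$ is certified.
\end{proof}

\subsection{An Inference Rule Gives Logarithmic Certification}

\begin{lemma}\label{log}
A $(k,b)$-inference rule implies $Q(n)\le\poly(k,b,v,\log K)\log n$ for $n\ge2$.
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\le n$. The trees $t_T$ with $T\subseteq S$ mention at most $n^kK^b$ inputs. Call the restriction to these inputs of any $f$ with $S\subseteq I_f$ a \emph{candidate}. By $(P_1)$ there are at most $(n^kK^{b+1}+1)^v$ candidates. Maintain the candidates consistent with the answers so far, and the set $R\subseteq S$ of uncertified inputs. Put $\alpha=1/(2k+2)$ and suppose $|R|\ge2k$.

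\step1 Call a $k$-element set $T\subseteq R$ \emph{good} for a candidate if its answers on $t_T$ certify at least an $\alpha$ fraction of $R\setminus T$. Apply the inference rule to a uniform $(k+1)$-element subset of $R$. It shows that a uniform $T$ certifies an expected fraction at least $1/(k+1)=2\alpha$. So a uniform $T$ is good for a given candidate with probability at least $\alpha$. By averaging, some $T$ is good for at least an $\alpha$ fraction of the remaining candidates.

\step2 Run this $t_T$. Whether $T$ is good depends only on the answers. Therefore either $|R|$ shrinks by a factor $1-\alpha/2$, or the number of candidates shrinks by a factor $1-\alpha$. The true candidate always remains. After $O(kv(k\log n+(b+1)\log K))$ rounds we have $|R|<2k$, and we label $R$ directly.
\end{proof}

\subsection{The Certification Theorem and Valiant's Model}

\begin{proof}[Proof of Theorem~\ref{main}]
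Lemmas~\ref{adv} and~\ref{log} give (a)$\Rightarrow$(b). Since $v^*<\infty$, (b) implies (c). Lemmas~\ref{pool} and~\ref{boost} give (c)$\Rightarrow$(d). Taking $\eps=\delta=1/10$ gives (d)$\Rightarrow$(a). The quantitative claims follow from the same lemmas.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{val}]
For two labels, $v$ is finite exactly when the concept class has finite VC dimension. \citet{hmvz} prove that every class learnable in Valiant's model has finite VC dimension. Such a class satisfies (a), and hence (b). Conversely, finite VC dimension and $Q(n)=o(n)$ give (c), and hence (d).
\end{proof}

\subsection{The Four Label Regimes (Theorem~\ref{regimes})}

\begin{proof}
\step1 \emph{Upper bounds.}
If $\st<\infty$, draw $m_0=2\st+1$ examples. Accept $x$ if it is ID for every $g$ that makes all the examples ID. Among any $m_0+1$ ID inputs, those rejected after training on the others form a star. By symmetry, a fresh input is rejected with probability at most $\st/(m_0+1)\le1/2$. This is an unlabeled weak certifier.

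If $\stl<\infty$, label $2\stl+1$ examples and consider only the functions $g$ that agree with those labels. The rejected inputs now form a labeled star, so this is a supervised weak certifier.

Lemma~\ref{boost} gives the upper bounds in Regimes~I and~II. Theorem~\ref{main} gives the upper bound in Regime~III and blindness in Regime~IV. It also shows that $\stl<\infty$ implies $\cd<\infty$, so the four conditions partition all families. Taking $\eps=\delta$ gives the lower bounds on $\mathrm{AUC}^*$ in Regimes~I to~III. A constant score attains $1/2$.

\step2 \emph{Lower bounds from stars.}
Let $\st=\infty$ and fix an algorithm with budget $(m,q)$. Take a star of size $N$ and a uniform $i\in[N]$. Use the function $f_i$, the uniform distribution on $\{x_j:j\ne i\}$, and the OOD input $x_i$. At a cost of $m/N$ in total variation, draw the examples uniformly from the whole star, independently of $i$. Fix the examples and the seed. The answers split $[N]$ into at most $K^q$ groups, and the output depends only on the group of $i$.

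At a further cost of $1/N$, let the ID test input be $x_j$, with $j$ uniform and independent of $i$. The indices $i$ and $j$ share a group with probability at least $K^{-q}$. Given the shared group they are exchangeable, and contribute AUROC $1/2$. Letting $N\to\infty$, the worst-case AUROC is at most $1-\frac12K^{-q}$. For $q=0$ this is blindness.

A successful detector rejects $x_i$ and rejects at most $\eps N+1$ inputs of the star. Each of its $K^q$ possible outputs therefore succeeds for at most $\eps N+1$ values of $i$. Letting $N\to\infty$ gives $2/3\le K^q\eps$, so $q=\Omega(\log(1/\eps))$.

\step3 \emph{Labeled stars.}
In a labeled star, the label of a training input does not depend on $i$. On these instances a supervised algorithm can be simulated without labels. So if $\stl=\infty$, the case $q=0$ of $(C_2)$ shows that it is blind.
\end{proof}

\subsection{Every Regime Occurs (Proposition~\ref{ex})}\label{app:ex}

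\begin{proof}
Each family is described by a bounded number of polynomial inequalities in boundedly many parameters, so $v<\infty$ \citep{gj}.

\step1 \emph{Boxes.} Each input of a star is the unique maximizer or minimizer of some coordinate. So $\st\le2d$.

\step2 \emph{Ordered classes.} Taking $a=b=x_i$ makes any finite set a star. In a star with $x_1<x_2<x_3$, the function $f_1$ puts $x_2$ in the upper class and $f_3$ puts it in the lower class. So $\stl\le2$.

\step3 \emph{Linear heads.} In a finite subset of a circle, each point can be cut off from the others by a hyperplane. Using one ID label and one OOD label, this gives $\stl=\infty$.

We construct an inference rule. Put $k_0=(K+2d)(d+1)d$ and $k=Kk_0$. The tree $t_T$ labels every point that is the only common point of the affine hulls of some subsets of $T$. The number of such points is bounded in terms of $k$.

Given $U\subseteq I_f$ of size $k+1$, some $S\subseteq U$ with $|S|>k_0$ has a single label $y$. Tighten the strict inequalities defining $f^{-1}(y)$ and add a bounding box. This gives at most $K+2d$ weak inequalities that hold on $S$ and define a bounded subset of $f^{-1}(y)$. Work inside the affine hull of $S$. By the theorems of Farkas and Carath\'eodory, each of these inequalities follows from at most $d+1$ facet inequalities of $\operatorname{conv}S$. The selected facets define a polytope that contains $S$ and lies in $f^{-1}(y)$.

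The affine hull of each facet is spanned by at most $d$ points of $S$, so some $x\in S$ is not used. The tree $t_{U\setminus\{x\}}$ labels every vertex of the polytope, and each receives label $y$. Class regions of linear heads are convex, so $x$ is certified. Lemma~\ref{log} gives $\cd<\infty$.

\step4 \emph{Balls and ellipsoids.} Let $S$ consist of $n$ unit vectors and let $I_f$ be the unit ball. Suppose $x\in S$ is not queried. Choose $\theta<1$ with $\langle z,x\rangle<\theta$ for all queried $z\in I_f$. For small $\tau>0$, the ball
\[
\{z:\|z\|^2-1+\tau(\langle z,x\rangle-\theta)\le0\}
\]
agrees with all answers and excludes $x$. Hence $Q(n)=n$ and $\cd=\infty$.
\end{proof}

\section{Proofs for Linear Boundaries (Theorem~\ref{half})}\label{app:half}

\paragraph{Summary.} We build a weak certifier. It expresses all examples in a basis in which little cancellation occurs. It then certifies them by inequalities that can be described using only $O(d)$ examples, so that a compression argument applies.

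\subsection{Setup}

Let the ID region be $I=\{x:\langle a,x\rangle+a_0\ge0\}$. Put $D=d+1$, and draw $n=\lceil c_0D\log D\rceil$ examples, where $c_0$ is a large absolute constant. Write
\[
\hat x_i=(x_i,1),\qquad w=(a,a_0+\tau),\qquad y_i=\langle\hat x_i,w\rangle>0,
\]
where $\tau>0$. For $t\ne0$, the label of $z/t$ gives the sign of $\langle(z,t),w\rangle$ for all small $\tau$. We query only vectors whose last coordinate is nonzero. A run makes finitely many queries, so its answers are the true signs for every sufficiently small $\tau$.

Set $\beta=1+n^{-5}$, $\lambda_j=1+jn^{-7}$ and $u_j=\log_\beta(\lambda_jy_j)$. Note that $\beta^{n^5}\ge2$, and that the $\lambda_j$ are distinct numbers in $(1,\beta)$. A \emph{comparison} $(j,l,c)$, with $j\ne l$ and $c\in\mathbb Z$, asks whether $u_j-u_l>c$. It costs one label, because $\lambda_j\hat x_j-\beta^c\lambda_l\hat x_l$ has a nonzero last coordinate. Excluding countably many $\tau$, we may assume that no $u_j-u_l$ with $j\ne l$ is an integer.

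\subsection{Answering Many Comparisons}

\begin{lemma}\label{max}
Given a nonempty $J\subseteq[n]$ and weights $\theta_j>0$, $O(\log n)$ labels find $j\in J$ with $\theta_jy_j\ge n^{-2}\max_{l\in J}\theta_ly_l$.
\end{lemma}

\begin{proof}
Split $J$ into halves $J_1,J_2$. Query $\sum_{J_1}\theta_j\hat x_j-\alpha\sum_{J_2}\theta_j\hat x_j$, choosing $\alpha\in\{1,2\}$ to make the last coordinate nonzero. Keep $J_1$ if the sign is positive, and $J_2$ otherwise. This keeps at least a third of $\sum_J\theta_jy_j$. Repeat, and use $3^{-\lceil\log_2n\rceil}\ge n^{-2}$.
\end{proof}

\begin{lemma}\label{cmp}
Any list of $n^{O(1)}$ comparisons can be answered with $O(n\log^2n)$ labels.
\end{lemma}

\begin{proof}
Put $\Delta=n^6$. A \emph{rough answer} to $(j,l,c)$ is a true statement of the form $u_j-u_l\ge c-\Delta$ or $u_j-u_l\le c+\Delta$.

\step1 \emph{Balancing.} View the $N$ comparisons that lack a rough answer as edges of a multigraph on $[n]$. Let $E(J)$ be the set of edges inside $J$. Choose a nonempty $J$ maximizing $\rho=|E(J)|/|J|$, so that $\rho\ge N/n$. Consider
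\[
\Phi(p)=\sum_{(j,l,c)\in E(J)}\max(p_j-c,\ p_l)-\rho\sum_{j\in J}p_j,\qquad p\in\R^J.
\]
Adding a constant to all $p_j$ does not change $\Phi$. By maximality of $\rho$, every $U\subseteq J$ touches at least $\rho|U|$ edges of $E(J)$. Integrating this over the upper level sets of $p$ gives $\Phi(p)\ge-\sum|c|$. So this convex piecewise linear function has a minimizer $p$. Its right derivative in each coordinate is nonnegative there. Hence every $j\in J$ attains the maximum in at least $\rho$ terms.

\step2 \emph{Rough answers.} Apply Lemma~\ref{max} with $\theta_j=\lambda_j\beta^{-\lfloor p_j\rfloor}$. It returns $j^*$ with $u_{j^*}-p_{j^*}\ge u_l-p_l-\Delta$ for all $l\in J$. This gives a rough answer for each edge whose maximum is attained by $j^*$, and so for at least $N/n$ edges. After $O(n\log n)$ repetitions, every comparison has a rough answer.

\step3 \emph{Exact answers.} Obtain rough answers for $(j,l,c\pm2\Delta)$. They either decide $(j,l,c)$ or show that $|u_j-u_l-c|\le3\Delta$. In each connected component of the undecided edges choose a root $o$. Each $u_j-u_o$ is known to within $3n\Delta$, so binary search finds its integer part. Then sort the fractional parts, which again uses only comparisons. This takes $O(n\log n)$ labels in total and decides every comparison inside a component.
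\end{proof}

\subsection{A Basis with Little Cancellation}

Let $B\subseteq[n]$ index a basis of the span of the $\hat x_i$. Write $\hat x_i=\sum_{j\in B}\mu_{ij}\hat x_j$ and $T_{ij}=\mu_{ij}y_j/y_i$. The $\mu_{ij}$ are known. The unknown $T_{ij}$ are the coordinates of $\hat x_i/y_i$ in the basis $(\hat x_j/y_j)_{j\in B}$, and $\sum_jT_{ij}=1$. We find a barycentric spanner \citep{ak} of these rescaled vectors without knowing the scales.

\begin{lemma}\label{basis}
With $O(n\log^2n)$ labels we can find $B$ with $|T_{ij}|\le8$ for all $i,j$.
\end{lemma}

\begin{proof}
\step1 \emph{A crude basis.} Start from any basis and process each other index $i$ once. Apply Lemma~\ref{max} to the nonzero weights $|\mu_{ij}|$, and replace the returned $j$ by $i$. Since $\max_l|T_{il}|\ge1/n$, we have $|T_{ij}|\ge n^{-3}\max(1,\max_l|T_{il}|)$. So $\hat x_j/y_j$ has coordinates of magnitude at most $n^3$ in the new basis. The largest coordinate among the initial and processed vectors grows by a factor of at most $1+n^3$ per step. At the end, all $|T_{ij}|\le2^{n^2}$. Fix this $B$.

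\step2 \emph{Learning the large entries.} For $i\notin B$ and $j\in B$ with $\mu_{ij}\ne0$, compare $u_i-u_j$ with every integer within $n^{10}$ of $\log_\beta|\mu_{ij}|$, using Lemma~\ref{cmp}. Choose any $w'$ that is positive on all $\hat x_i$ and has the same signs as $w$ on all queries so far. Define $T'$ from $w'$. Everything deduced from the answers holds for $w'$ too. So $|T'_{ij}|\le2^{n^2}$. Moreover, if one of $|T_{ij}|,|T'_{ij}|$ is at least $2^{-n^4}$, then the two agree within a factor $\beta$.

\step3 \emph{Learning the large volumes.} For a set $B'$ of $|B|$ indices, let $\vol(B')=|\det(T_{ij})_{i\in B',j\in B}|$. Define $\vol'$ from $T'$. Suppose one of the two volumes is at least $1$. Then its Leibniz expansion has a term of magnitude at least $1/n!$. Every factor in that term has magnitude at least $2^{-n^3}/n!\ge2^{-n^4}$. Passing from $T$ to $T'$ rescales rows and columns, so it multiplies the determinant and this term by the same number. Hence the two volumes agree within a factor $\beta^n\le2$.

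\step4 \emph{Local search.} Starting at $B$, exchange one index at a time as long as this more than doubles $\vol'$. This uses no labels and at most $\log_2(n!\,2^{n^3})$ steps. The result $B^*$ has $\vol'(B^*)\ge1$. Every $B'$ one exchange away satisfies
\[
\vol(B')\le\max(1,2\vol'(B'))\le4\vol'(B^*)\le8\vol(B^*).
\]
Cramer's rule gives the claim for $B^*$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}
Take $B$ from Lemma~\ref{basis} and put $G=2D^2$. From now on $u$ is restricted to $B$. For any $w'$ that is positive on the basis vectors, define $y'$ and $u'$ in the same way as $y$ and $u$. We use Lemma~\ref{cmp} three more times.

\step1 \emph{Many inequalities that certify the sample.}
For all $i$ and distinct $j,l\in B$ with $\mu_{ij}\mu_{il}\ne0$, compare $u_j-u_l$ with every multiple of $G$ within $n^{10}$ of $\log_\beta|\mu_{il}/\mu_{ij}|$. Write the outcomes as a list $E$ of true inequalities
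\[
\ell_e(u)=u_j-u_l+c_e\ge0,\qquad c_e\in G\mathbb Z.
\]
Given the basis, each inequality is described by one example and $O(\log n)$ bits.

Suppose $u'$ satisfies $E$. Fix $i$, and let $j$ maximize $|\mu_{ij}|y_j$. Each ratio $\mu_{il}y_l/(|\mu_{ij}|y_j)$ has magnitude at most $1$, and the ratios sum to $1/|T_{ij}|\ge1/8$. When $y$ is replaced by $y'$, each ratio either changes by a factor of at most $\beta^G$, or has magnitude at most $\beta^{-n^{10}+G+1}$ both before and after. The sum changes by at most $4Dn^{-3}<1/8$. Therefore $y'_i>0$.

\step2 \emph{There are few relevant scales.}
Consider the nonzero numbers $|\sum_e\kappa_ec_e|$ with $\kappa\in\{0,\pm1\}^E$. Let $\Sigma$ contain the smallest one in each interval $[2^h,2^{h+1})$ that contains any. We bound $|\Sigma|$ by a counting argument, in the spirit of a lemma of Goemans \citep[see][]{radzik}.

Take every second element of $\Sigma$. These $r=\lceil|\Sigma|/2\rceil$ numbers grow by factors greater than $2$, so their subset sums are distinct. Each subset sum is a combination of the $c_e$ with integer coefficients in $[-r,r]$. Thus $2^r\le(2r+1)^{|E|}$, and $|\Sigma|=n^{O(1)}$.

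\step3 \emph{A spanning forest.}
Compare every $\ell_e(u)$ with the integers $\sigma/D$, $\sigma\in\Sigma$. Give $e$ a weight equal to the number of these thresholds below $\ell_e(u)$. Let $F$ be a minimum spanning forest of the multigraph $(B,E)$. Define $p\in(G\mathbb Z)^B$ by requiring $\ell_e(p)=0$ for $e\in F$, and $p_j=0$ at the least index of each component. Put $\xi=u-p$ and $\sigma_e=\ell_e(p)$. Then $\ell_e(u)=\xi_j-\xi_l+\sigma_e$. We claim that
\begin{equation}\label{slack}
\ell_e(u)\ge|\sigma_e|/(2D)\qquad\text{for all }e\in E.
\end{equation}
Suppose $\sigma_e\ne0$. Then $e$ closes a cycle with $F$ that has at most $D$ edges. The number $\sigma_e$ is a signed sum of the $c_{e'}$ around this cycle, and equals the same signed sum of the $\ell_{e'}(u)$. So there is $\sigma\in\Sigma$ with $|\sigma_e|/2<\sigma\le|\sigma_e|$, and some edge of the cycle has $\ell_{e'}(u)\ge\sigma/D$. Since $e$ has maximum weight on the cycle, also $\ell_e(u)\ge\sigma/D$. This proves \eqref{slack}.

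\step4 \emph{Few inequalities that imply $E$.}
Compare all differences $\xi_j-\xi_l$ with $0$ and with the integers $t|\sigma_e|/G$, for $e\in E$ and $t=1,\dots,G$. Sort the $\xi_j$. For each gap between consecutive values, keep only the nearest threshold below it and the nearest threshold above it, if there is one. Call the resulting weak inequalities the \emph{gap bounds}.

Let $u'$ satisfy the gap bounds, and put $\xi'=u'-p$. Then $\xi'$ is weakly sorted in the same order as $\xi$. Fix $e$, with $\ell_e(u)=\xi_j-\xi_l+\sigma_e$. There are three cases.
\begin{itemize}
\item If $\sigma_e=0$, the order gives $\ell_e(u')\ge0$.
\item If a gap between $\xi_j$ and $\xi_l$ exceeds $|\sigma_e|>0$, then $\ell_e(u)\ge0$ forces $\xi_j>\xi_l$. So $\xi'_j-\xi'_l\ge|\sigma_e|$, and $\ell_e(u')\ge0$.
\item Otherwise each of the fewer than $D$ gaps between them changes by at most $|\sigma_e|/G$. So $\ell_e$ changes by at most $|\sigma_e|/(2D)$, and \eqref{slack} gives $\ell_e(u')\ge0$.
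\end{itemize}

\step5 \emph{The acceptance set.}
Accept $x$ if $\langle(x,1),w'\rangle\ge0$ for every $w'$ that is positive on the basis and satisfies the gap bounds. The vector $w$ qualifies for arbitrarily small $\tau$, so $A\subseteq I$. By $(C_1)$ and $(C_4)$, $A$ contains all $n$ examples.

The set $A$ is determined by the basis, the forest, the sorted order and fewer than $2D$ pairs $(e,t)$. Its description therefore consists of at most $4D$ examples and $O(D\log n)$ bits, including the indices of these examples. We use the compression argument of \citet{lw}. For a fixed choice of indices and bits, the described set has mass below $1/2$ and contains all the other examples with probability at most $2^{-(n-4D)}$. So
\[
\Pr[P(A)<1/2]\le n^{O(D)}2^{-(n-4D)}\le1/2
\]
for large $c_0$. We have a weak certifier with $O(d\log d)$ examples and $O(n\log^2n)=O(d\log^3d)$ labels. Lemma~\ref{boost} gives the stated counts.

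\step6 \emph{Running time.}
Suppose the examples have bit length $L$. The $\mu_{ij}$ have $\poly(n,L)$ bits. Hence all integer thresholds have \emph{magnitude} $\poly(n,L)$, and the corresponding powers of $\beta$ have polynomial bit length.

In Lemma~\ref{cmp}, the densest subgraph and the minimizer of $\Phi$ are found by linear programming. We may require $|p_j|\le n\max|c|$. Indeed, a gap larger than $\max|c|$ between consecutive coordinates of a minimizer can be reduced to that size, because $\Phi$ is linear, hence constant, along this motion. The set $\Sigma$ is found by dynamic programming. Choosing $w'$ in Lemma~\ref{basis} and testing membership in $A$ are linear programs.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}
Fix an $(\eps,1/3)$-detector with budget $(m,q)$. Let $\chi(t)=(t,t^2,\dots,t^d)$ for $t\in[N]$. No hyperplane contains more than $d$ of these points. We let $N\to\infty$.

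\step1 \emph{Labels.} Put $k=\lfloor d/2\rfloor$ and draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[N]$. Expanding the inequality $\prod_j(t-\theta_j)^2\ge1$ gives a halfspace that excludes, among the $\chi(t)$, exactly the points $\chi(\theta_j)$. Let $P$ be uniform on the others.

At a cost of $mk/N$ in total variation, draw the examples independently of $\theta$. Given the examples and the seed, there are at most $2^q$ outputs. A successful output rejects every $\chi(\theta_j)$, and rejects at most $\eps N+k$ of the points. Hence
\[
2/3\le2^q(\eps+k/N)^k+mk/N,
\]
which gives $q\ge k\log_2(1/\eps)-1$.

\step2 \emph{Examples.} Choose distinct points $z_0,\dots,z_{d-1}$ uniformly among the $\chi(t)$. Let $I$ be a closed halfspace bounded by their affine hull. Give $z_0$ mass $1-4\eps$, and give each other $z_i$ mass $4\eps/(d-1)$.

Fix the seed and the indices drawn. Suppose the index $i\ge1$ was not drawn, and condition on all $z_j$ with $j\ne i$. This fixes at most $2^q$ possible outputs $A$. Project along the affine hull of these $z_j$ onto a plane, sending that hull to the origin. If $z_i\in A\subseteq I$, the line through the origin and the image of $z_i$ supports the image of $A$ and contains a nonzero point of it. A planar set has at most two such lines through the origin. So $z_i$ lies on one of at most $2^{q+1}$ fixed hyperplanes, which has probability $o(1)$.

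Apart from these events, a successful detector rejects every undrawn $z_i$ with $i\ge1$. It must then have drawn at least $3(d-1)/4$ of these points. The expected number of such draws is $4\eps m$. Markov's inequality gives $2/3\le16\eps m/(3(d-1))$, so $m\ge(d-1)/(8\eps)$.
\end{proof}

\end{document}
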